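# A lower bound for regularized risk minimizers with power losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steinwart, Hush and Scovel bound the regularized excess risk of kernel methods by the fixed point of a localized modulus of continuity. We prove a converse for the loss $|y-t|^\alpha$, $1<\alpha\le 2$, with bounded labels and a bounded kernel of polynomial entropy. For every single distribution their bound is sharp up to a constant factor and an explicit additive remainder. Its value is given by a deterministic formula, which extends the effective dimension to risks that have no Hessian. On average over resampled versions of the distribution, the same lower bound holds for every learning method with values in the kernel space. For $\alpha=1$ the converse fails by a power of the sample size.

## 1. Introduction

Fast learning rates for kernel methods are usually proved by localization. Steinwart, Hush and Scovel [14] adapted this technique to regularized risk minimizers in two steps. Their Theorem 3.1 bounds the regularized excess risk by any solution of a fixed point inequality. Estimating the terms of that inequality then gives an oracle inequality, which they use to compare the losses $L_\alpha(y,t)=|y-t|^\alpha$. Minimax lower bounds cannot tell how much is lost in the first step, because they only see the hardest distribution of a class. For general function classes the loss can be very large, as Bartlett and Mendelson [3] showed.

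We prove that for $1<\alpha\le2$, under boundedness and entropy assumptions as in [14], the first step loses only a constant factor and an explicit remainder, whatever the distribution is. The noise may be asymmetric, heteroscedastic or atomic, and the model may be misspecified. The risk then need not have a Hessian. Our main tool replaces the Hessian by a smoothed version of the risk, where the amount of smoothing varies with $x$ and is charged for. Optimizing this amount gives a deterministic quantity that matches both the fixed point and the actual regularized excess risk. The same quantity bounds the average error of every learning method over resampled distributions from below. At $\alpha=1$ no such quantity exists.

The closest two-sided results are due to Chatterjee [7], van de Geer and Wainwright [15], and Saumard [12]. They show that the excess risk concentrates at a point defined through expected suprema of empirical processes, either for least squares or under a second order margin condition. Upper bounds in terms of an effective dimension are known for least squares [5] and for self-concordant losses [11]. For $L_\alpha$ with $\alpha<2$, El Hanchi and Erdogdu [8] obtain upper bounds of the asymptotically correct order in finite dimensions, assuming negative moments of the residual. We need no margin condition and no negative moments.

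## 2. A converse to the localization bound

Let $X$ be a compact metric space, $Y\subset[-1,1]$ be compact, and $P$ be a distribution on $Z=X\times Y$. Let $H$ be the RKHS of a continuous kernel $k$ on $X$, with norm $\|\cdot\|\ge\|\cdot\|_\infty$ and unit ball $B_H$, and write $k_x=k(x,\cdot)$. We assume that for some $a\ge1$ and $0<p\le2$,
$$\log\mathcal N(B_H,\delta,L_2(\nu))\le a\delta^{-p}\qquad\text{for all }\delta>0\text{ and all empirical measures }\nu\text{ on }X.\tag{1}$$
By Sudakov's inequality, this always holds with $p=2$ and an absolute constant $a$.

The loss is $L=L_\alpha$, where $1<\alpha\le2$ except in Example 2.5. For $0<\lambda\le1$ put $C_\lambda\circ f(x,y)=\lambda\|f\|^2+L(y,f(x))$, and let $f_{P,\lambda}$ minimize $\mathbb E_PC_\lambda\circ f$ over $H$. We identify a sample $T\sim P^n$ with its empirical measure, so $f_{T,\lambda}$ is the regularized risk minimizer. We study the *regularized excess risk*
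$$\mathcal E_P(f):=\mathbb E_P\big(C_\lambda\circ f-C_\lambda\circ f_{P,\lambda}\big).$$
This is the quantity that the proofs in [14] control. The lower bounds in our two theorems concern it, and not the excess $L$-risk alone.

To recall the upper bound, let $\mathcal G=\{C_\lambda\circ f-C_\lambda\circ f_{P,\lambda}:f\in\lambda^{-1/2}B_H\}$ and
$$\omega(\varepsilon)=\mathbb E\sup_{g\in\mathcal G,\ \mathbb E_Pg\le\varepsilon}|\mathbb E_Pg-\mathbb E_Tg|,\qquad B=1+\|f_{P,\lambda}\|_\infty,\qquad m(\varepsilon)=B^\alpha+(\varepsilon/\lambda)^{\alpha/2}.$$
Lemma 4.1 below gives a constant $c_\alpha$ such that
$$\|g\|_\infty\le c_\alpha m(\mathbb E_Pg),\qquad \mathbb E_Pg^2\le c_\alpha m(\mathbb E_Pg)\,\mathbb E_Pg,\qquad g\in\mathcal G.\tag{2}$$
With these inputs, [14, Theorem 3.1] says that if $\tau\ge1$ and
$$\varepsilon\ \ge\ 3\omega(\varepsilon)+\sqrt{\frac{2\tau c_\alpha m(\varepsilon)\varepsilon}{n}}+\frac{2\tau c_\alpha m(\varepsilon)}n,\tag{3}$$
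then $\mathcal E_P(f_{T,\lambda})<\varepsilon$ with probability at least $1-e^{-\tau}$.

Next we define the quantity that solves (3). For $z=(x,y)$, the residual and the score are
$$\xi=y-f_{P,\lambda}(x),\qquad \zeta(z)=\psi(\xi)k_x-2\lambda f_{P,\lambda},\qquad\text{where }\psi(r)=\alpha|r|^{\alpha-1}\operatorname{sign}r.$$
The optimality of $f_{P,\lambda}$ gives $\mathbb E_P\zeta=0$. Let $\phi(r,t)=(r^2+t^2)^{\alpha/2}-|r|^\alpha$. For a bounded measurable $s:X\to\mathbb R$ and $h,v\in H$, put
$$\Phi_s(h)=\lambda\|h\|^2+\mathbb E_P\,\phi\big(\sqrt{\xi^2+s(x)^2},\,h(x)\big),\qquad \Phi_s^*(v)=\sup_{h\in H}\big(\langle v,h\rangle-\Phi_s(h)\big).$$
Then define
$$\Gamma:=\sup_s\Big\{n\,\mathbb E_{z\sim P}\,\Phi_s^*\big(\zeta(z)/n\big)-\mathbb E_P\,\phi(\xi,s(x))\Big\}.\tag{4}$$
The first term is $n$ times the effect of one observation on a risk smoothed at scale $s(x)$. The second is the price of that smoothing.

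For $\alpha=2$ smoothing has no effect, and $\Gamma=\frac1{4n}\mathbb E_P\langle\zeta,(\Sigma+\lambda)^{-1}\zeta\rangle$ with $\Sigma=\mathbb E_P\,k_x\otimes k_x$. Thus $n\Gamma$ generalizes the noise-weighted effective dimension.

Finally, for a constant $K$ let
$$\theta_n=\Big(\frac{a\log^3(en)}n\Big)^{\min\{1,\alpha/p\}},\qquad \rho_\tau=\frac{KB^\alpha\tau}n+\Big(\frac{K(\theta_n+\tau/n)}{\lambda^{\alpha/2}}\Big)^{\frac2{2-\alpha}}.$$
For $\alpha=2$ the last term is read as $0$ if its base is at most $1$, and as $\infty$ otherwise. For example, if $p\le\alpha$, $\lambda=n^{-\kappa}$ with $\kappa<1$, and $a,\tau$ are fixed, then $\rho_\tau=O(B^\alpha/n)$.

**Theorem 2.1.** *Let $1<\alpha\le2$ and $0<p\le2$. There is a constant $K\ge1$, depending only on $\alpha$ and $p$, such that for all $H$ satisfying (1), all $P$, and all $n\ge1$, $0<\lambda\le1$, $\tau\ge1$:*

*(i) every $\varepsilon\ge K\Gamma+\rho_\tau$ satisfies (3);*

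*(ii) with probability at least $1-e^{-\tau}$ we have $\mathcal E_P(f_{T,\lambda})\ge\Gamma/K-\rho_\tau$.*

*In particular, if $\varepsilon^*$ is the infimum of the solutions of (3), then with probability at least $1-2e^{-\tau}$,*
$$\varepsilon^*/K^2-2\rho_\tau\ \le\ \mathcal E_P(f_{T,\lambda})\ \le\ \varepsilon^*.$$

A method tailored to $P$ can simply output $f_{P,\lambda}$, so a lower bound for all methods has to perturb $P$. It is enough to resample it.

**Theorem 2.2.** *Under the same assumptions, there is an integer $\ell$ depending only on $\alpha$ such that, for a suitable $K=K(\alpha,p)$, the following holds. Let $Q$ be the empirical measure of $\ell n$ independent draws from $P$. Then every measurable map $T\mapsto f_T$ from $Z^n$ to $H$, even one depending on $P$, satisfies*
$$\mathbb E\,\big[\mathbb E_{T\sim Q^n}\,\mathcal E_Q(f_T)\big]\ \ge\ \Gamma/K-\rho_1,$$
*where the outer expectation is over $Q$.*

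This perturbation is local. By convexity $\Gamma$ does not increase with $n$. Hence Theorem 2.1(i) at sample size $\ell n$ shows that $\mathcal E_P(f_{Q,\lambda})\le K\Gamma+\rho_\tau$ with probability at least $1-e^{-\tau}$, after enlarging $K$.

Both theorems are proved in Section 4. The claims in the following examples are verified in Section 5.

**Example 2.3** (Noise with a bounded density)**.** Suppose that $B\le b$ and that every $P(\cdot|x)$ has a density bounded by $b$. Let $\mathcal D(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. There is a $C=C(\alpha,b)$ such that
$$\mathcal D(\lambda)/C-C\ \le\ n\Gamma\ \le\ C\,\mathcal D(\lambda)\qquad\text{whenever }n\lambda\ge C.$$
For instance, let $H$ be a Sobolev space of order $r>d/2$ on $[0,1]^d$ that contains a Bayes function, and let $P_X$ be uniform. Then $p=d/r$ and $\mathcal D(\lambda)\asymp\lambda^{-p/2}$. For $\lambda=n^{-\kappa}$ with $0<\kappa<1$ we obtain, with probability tending to one,
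$$\mathcal E_P(f_{T,\lambda})\asymp n^{-\frac2{2+p}+(\kappa-\frac2{2+p})\frac p2}.$$
For $\kappa>\frac2{2+p}$, the rate in [14, Example 2.3] has $\frac\alpha{2-\alpha}$ in place of $\frac p2$. For these distributions its dependence on $\alpha$ therefore comes entirely from the estimates inserted into the fixed point inequality.

**Example 2.4** (The remainder is needed)**.** Let $1<\alpha<2$, $p<2$ and $1/n\le\lambda\le1$. There are a space $H$ satisfying (1) with $a=a(p)$ and a distribution $P$ with $\Gamma=0$ and $\mathcal E_P(f_{T,\lambda})=0$ almost surely, for which
$$3\omega(\varepsilon)>\varepsilon\qquad\text{whenever }0<\varepsilon\le c\,\big(n^{-\min\{1,\alpha/p\}}\lambda^{-\alpha/2}\big)^{\frac2{2-\alpha}}.$$
Here $c>0$ depends only on $\alpha$. For fixed $a$ and $\tau$, the second term of $\rho_\tau$ in Theorem 2.1(i) is thus optimal up to logarithmic factors.

**Example 2.5** (The absolute loss)**.** Let $\alpha=1$, $p<2$, $\lambda=n^{-\kappa}$ with $0<\kappa<1$, and $\beta=\frac{2\kappa p}{4+p}$. For every large $n$ there are a space $H$ satisfying (1) with $a=a(p)$ and a distribution $P$, both depending on $n$, with the following properties. Zero is a Bayes function, and the excess $L$-risk $\mathcal X(f)$ satisfies
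$$\mathbb E_P(L\circ f-L\circ0)^2\le3(\|f\|_\infty+1)\,\mathcal X(f),\qquad f\in H.\tag{5}$$
This is the variance bound of [14] with the best exponent $\vartheta=1$. Nevertheless, for an absolute constant $c>0$,
$$\Pr(f_{T,\lambda}=0)\ge0.99\qquad\text{and}\qquad\Pr\big(\mathcal X(f_{T,\lambda})\ge n^{\beta-1}/48\big)\ge c.$$
Here $\mathcal E_P(0)=0$ and $\mathcal E_P\ge\mathcal X$. For $p\le1$ and fixed $\tau$ we have $\rho_\tau=O(1/n)$. Hence at $\alpha=1$ no number $\Gamma$ can satisfy both the upper and the lower bound of Theorem 2.1 with a fixed $K$.

## 3. A two-sided estimate for sums of independent vectors

Formula (4) comes from a result on sums of random vectors that uses no entropy assumption, so we present it separately. We write $\Phi=\Phi_0$ and $q=\alpha/(\alpha-1)$. In this section $C$ denotes constants depending only on $\alpha$.

**Theorem 3.1.** *Let $v_1,\dots,v_n$ be independent, identically distributed, bounded and centered random vectors in $H$. Put $S=\sum_iv_i$ and*
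$$\gamma=\sup_s\big\{n\,\mathbb E\,\Phi_s^*(v_1)-\mathbb E_P\phi(\xi,s)\big\}.$$
*Then $\gamma/C\le\mathbb E\,\Phi^*(S)\le C\gamma$.*

We first collect some properties of $\phi$. It is jointly homogeneous of degree $\alpha$, nonincreasing in $|r|$, even and convex in $t$, and concave as a function of $t^2$. With $w=(r^2+t^2)^{\alpha/2-1}$ we have, for $(r,t)\ne0$,
$$\tfrac\alpha2\,wt^2\le\phi(r,t)\le wt^2,\qquad t\,\partial_t\phi=\alpha wt^2,\qquad \partial_t^2\phi\ge\alpha(\alpha-1)w.\tag{6}$$
The first inequality is concavity in $t^2$, and the second is equivalent to $wr^2\le|r|^\alpha$. In particular $\alpha\phi\le t\,\partial_t\phi\le2\phi$.

Each $\Phi_s$ is continuous, Gâteaux differentiable and strongly convex. The supremum defining $\Phi_s^*(v)$ is therefore attained at a unique point $h_s(v)$, which depends continuously on $v$ and satisfies $\nabla\Phi_s(h_s(v))=v$. Moreover $0\le\Phi_s^*(v)\le\|v\|^2/(4\lambda)$.

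**Lemma 3.2.** *For $u\ge1$ and $0<\delta\le1$ we have*
$$u^\alpha\Phi_s(h)\le\Phi_s(uh)\le u^2\Phi_s(h),\qquad u^2\Phi_s^*(v)\le\Phi_s^*(uv)\le u^q\Phi_s^*(v),\qquad \Phi_s^*(v)\le\delta^{\alpha-2}\Phi_{\delta s}^*(v).$$

*Proof.* Integrating $\alpha\phi\le t\,\partial_t\phi\le2\phi$ gives the first pair of inequalities. The second pair follows by substituting $uh$ and $u^{1/(\alpha-1)}h$, respectively, for $h$ in the definition of $\Phi_s^*(uv)$. Homogeneity and monotonicity in $|r|$ give $\Phi_s(h/\delta)\ge\delta^{-\alpha}\Phi_{\delta s}(h)$. Hence
$$\Phi_s^*(v)\le\delta^{-\alpha}\Phi_{\delta s}^*(\delta^{\alpha-1}v)\le\delta^{\alpha-2}\Phi_{\delta s}^*(v).\qquad\square$$

The next lemma is a variant of the von Bahr–Esseen inequality [16].

**Lemma 3.3.** *Let $h_1,h_1',\dots,h_N,h_N'$ be independent copies of a bounded random vector in $H$. Then for every $s$,*
$$\mathbb E\,\Phi\Big(\sum_{i=1}^N(h_i-h_i')\Big)\le\mathbb E_P\phi(\xi,s)+4N\,\mathbb E\,\Phi_s(h_1).$$

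*Proof.* The vectors $u_i=h_i-h_i'$ are symmetric, so we may multiply them by independent random signs $\sigma_i$. Jensen's inequality and the subadditivity of concave functions vanishing at zero give, pointwise on $Z$,
$$\mathbb E_\sigma\phi\Big(\xi,\sum_i\sigma_iu_i\Big)\le\Big(\xi^2+s^2+\sum_iu_i^2\Big)^{\alpha/2}-|\xi|^\alpha\le\phi(\xi,s)+\sum_i\phi\big(\sqrt{\xi^2+s^2},u_i\big).$$
Also $\mathbb E_\sigma\|\sum_i\sigma_iu_i\|^2=\sum_i\|u_i\|^2$. Finally, convexity and Lemma 3.2 give $\Phi_s(u_i)\le2\Phi_s(h_i)+2\Phi_s(h_i')$. $\square$

*Proof of Theorem 3.1.* Put $\Lambda=\mathbb E\Phi^*(S)$, which is finite.

For the lower bound, fix an $s$ for which the expression defining $\gamma$ is positive, and let
$$A=n\,\mathbb E\langle v_1,h_s(v_1)\rangle=n\,\mathbb E\Phi_s^*(v_1)+n\,\mathbb E\Phi_s(h_s(v_1)).$$
Then $\mathbb E_P\phi(\xi,s)\le A$. With independent copies $v_i'$, put $u=\sum_i(h_s(v_i)-h_s(v_i'))$. Since the $v_i$ are centered, $\mathbb E\langle S,u\rangle=A$, and Lemma 3.3 gives $\mathbb E\Phi(u)\le5A$. For $0<t\le1$ we obtain
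$$\Lambda\ge\mathbb E\big(\langle S,tu\rangle-\Phi(tu)\big)\ge(t-5t^\alpha)A.$$
Choosing $t$ small and taking the supremum over $s$ gives $\Lambda\ge\gamma/C$.

For the upper bound, we smooth at the scale of a leave-one-out solution. Let $h=h_0(S-v_1)$ and $g=h_0(S)-h$. Since $h$ is independent of $v_1$, exchangeability gives
$$\Lambda\le\mathbb E\langle S,h_0(S)\rangle=n\,\mathbb E\langle v_1,g\rangle.\tag{7}$$
By (6),
$$\begin{aligned}\langle v_1,g\rangle&=\langle\nabla\Phi(h+g)-\nabla\Phi(h),g\rangle\\&\ge2\lambda\|g\|^2+\alpha(\alpha-1)\,\mathbb E_P\,g^2(\xi^2+2h^2+2g^2)^{\alpha/2-1}\ \ge\ \tfrac{\alpha-1}2\,\Phi_h(g),\end{aligned}$$
where $\Phi_h$ is $\Phi_s$ with $s=h$. Testing with $tg$ for $0<t\le1$ yields $\Phi_h^*(v_1)\ge(t-\frac{2t^\alpha}{\alpha-1})\langle v_1,g\rangle$. Together with Lemma 3.2 this gives
$$\langle v_1,g\rangle\le C\,\Phi_h^*(v_1)\le C\delta^{\alpha-2}\,\Phi^*_{\delta h}(v_1),\qquad 0<\delta\le1.$$
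We insert this into (7), condition on $h$, and use the definition of $\gamma$ with $s=\delta h$. The result is
$$\Lambda\le C\delta^{\alpha-2}\big(\gamma+\delta^\alpha\,\mathbb E\Phi(h)\big).$$
Now $\langle\nabla\Phi(h),h\rangle\ge\alpha\Phi(h)$, so $(\alpha-1)\Phi(h)\le\Phi^*(S-v_1)$. By Jensen's inequality the expectation of the latter is at most $\Lambda$. Thus
$$\Lambda\le C\delta^{\alpha-2}\gamma+C\delta^{2\alpha-2}\Lambda.$$
Since $\alpha>1$, a small $\delta$ completes the proof. $\square$

## 4. Proofs of the main results

In this section $C$ may depend on $\alpha$ and $p$, but not on $K$. As in [12], we split the excess cost into a linear part and a nonnegative part. Let
$$D(r,t)=|r-t|^\alpha-|r|^\alpha+\psi(r)t,\qquad D_h(z)=D(\xi,h(x)),\qquad S_T=\mathbb E_T\zeta.$$
Then
$$C_\lambda\circ(f_{P,\lambda}+h)-C_\lambda\circ f_{P,\lambda}=\lambda\|h\|^2+D_h-\langle\zeta,h\rangle.\tag{8}$$
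Consequently $f_{T,\lambda}-f_{P,\lambda}$ minimizes
$$G_T(h)=\lambda\|h\|^2+\mathbb E_TD_h-\langle S_T,h\rangle.$$
Theorem 3.1 with $v_i=\zeta(z_i)/n$ gives
$$\Gamma/C\le\mathbb E\Phi^*(S_T)\le C\Gamma.\tag{9}$$

The comparison of $D$ with a function like $\phi$ in the next lemma is known from [1]. We include the short proof.

**Lemma 4.1.** *Let $c_0=(\alpha-1)/4$. Then $c_0\phi\le D\le12\phi$, and hence*
$$c_0\Phi(h)\le\mathcal E_P(f_{P,\lambda}+h)\le12\Phi(h).$$
*The function $t\mapsto D(r,t)^{1/\alpha}$ has a Lipschitz constant $C_1$ depending only on $\alpha$. If $\Phi(h)\le\varepsilon$, then $D_h$ and $\langle\zeta,h\rangle$ are bounded in absolute value by $12m(\varepsilon)$ and have second moments at most $144m(\varepsilon)\varepsilon$. Finally, (2) holds.*

*Proof.* Put $\bar r=|r|+|t|$. Between $0$ and $t$, the second derivative of $D(r,\cdot)$ is at least $\alpha(\alpha-1)\bar r^{\alpha-2}$. Thus
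$$D(r,t)\ge\tfrac12\alpha(\alpha-1)t^2\bar r^{\alpha-2}\ge c_0\phi(r,t).$$
Moreover
$$|\partial_tD|=|\psi(r)-\psi(r-t)|\le6\alpha|t|\bar r^{\alpha-2}.$$
For $|t|\le|r|/2$ this follows from the mean value theorem. Otherwise it follows from $|\psi(r)|+|\psi(r-t)|\le2\alpha\bar r^{\alpha-1}$ and $\bar r\le3|t|$. Convexity and (6) now give $D\le t\,\partial_tD\le12\phi$. Since $2(\alpha-1)/\alpha\le1$, the two displays also give $|\partial_tD|\le CD^{1-1/\alpha}$, which is the Lipschitz claim.

If $\Phi(h)\le\varepsilon$, then $\|h\|_\infty^2\le\varepsilon/\lambda$, so $(\xi^2+h^2)^{\alpha/2}\le m(\varepsilon)$. Using (6), we get
$$D_h\le12m(\varepsilon),\qquad|\psi(\xi)h|\le2m(\varepsilon),\qquad\psi(\xi)^2h^2\le8m(\varepsilon)\phi(\xi,h).$$
As $\langle\zeta,h\rangle$ is the centered version of $\psi(\xi)h$, the supremum and moment bounds follow.

For $g\in\mathcal G$ written as in (8), we have $\Phi(h)\le\mathbb E_Pg/c_0$. We also have $\lambda\|h\|^2\le\min\{4,\mathbb E_Pg\}$, because $\lambda\|f_{P,\lambda}\|^2\le1$. This gives (2). $\square$

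The next lemma shows that the nonnegative part is nearly deterministic. Its proof combines offset symmetrization [10] with supremum norm covers, as used for smooth losses in [13]. We choose a separate cover for each level of $D$.

**Lemma 4.2.** *For $0<\eta\le1$ there is a constant $C_\eta$, depending only on $\alpha,p,\eta$, such that for all $R>0$,*
$$\mathbb E\sup_{\|h\|\le R}\big(|\mathbb E_TD_h-\mathbb E_PD_h|-\eta\,\mathbb E_PD_h\big)\le C_\eta\theta_nR^\alpha.$$

*Proof.* Suppose that $B_H$ shatters $d$ points at scale $\delta$. By the Gilbert–Varshamov bound, it contains at least $e^{d/8}$ functions that are $\delta$-separated in the empirical $L_2$-norm of these points. So (1) gives $d\le8a(3/\delta)^p$.

By [2], a $[-1,1]$-valued class has, on any $n$ points and for $\delta\le1$, a $\delta$-cover in $\ell_\infty^n$ of logarithmic size at most $C(1+d)\log^2(en/\delta)$. Here $d$ is its fat-shattering dimension at a fixed multiple of $\delta$. Therefore
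$$\log\mathcal N(B_H,\delta,\ell_\infty^n)\le Ca\delta^{-p}\log^2(en),\qquad\delta\ge n^{-1/p}.\tag{10}$$

With an independent copy $T'$ of $T$, write
$$\mathbb E_T-(1+\eta)\mathbb E_{T'}=(1+\tfrac\eta2)(\mathbb E_T-\mathbb E_{T'})-\tfrac\eta2(\mathbb E_T+\mathbb E_{T'}),$$
$$(1-\eta)\mathbb E_{T'}-\mathbb E_T=(1-\tfrac\eta2)(\mathbb E_{T'}-\mathbb E_T)-\tfrac\eta2(\mathbb E_T+\mathbb E_{T'}).$$
Symmetrizing both expressions with random signs $\sigma_i$ bounds the expectation in the lemma by
$$\frac5n\,\mathbb E\sup_{\|h\|\le R}\sum_i(\sigma_i-\eta/3)D_h(z_i).\tag{11}$$

Fix $T$ and put $\mu=\eta/33$. For $u>0$ let $\mathcal C_u$ be a minimal $\ell_\infty^n$-cover of $RB_H$ on the sample, with radius $\mu u^{1/\alpha}/C_1$ rounded down to a power of two. For $c\in\mathbb R^n$ let $A_u(c)=\{i:D(\xi_i,c_i)>u\}$.

Suppose that $c\in\mathcal C_u$ approximates $h$ and that $i$ lies in exactly one of $A_u(h)$ and $A_u(c)$. By the Lipschitz property,
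$$(1-\mu)^2u\le D_h(z_i)\le(1+\mu)^2u.$$
For given $h$ and $i$, these $u$ form an interval of length at most $5\mu D_h(z_i)$. Writing $D_h(z_i)$ as the integral of its level indicators, we obtain
$$\sum_i(\sigma_i-\mu)D_h(z_i)\le\int_0^{(C_1R)^\alpha}\max_{c\in\mathcal C_u}\sum_{i\in A_u(c)}(\sigma_i-\mu)\,du+10\mu\sum_iD_h(z_i).$$
Since $11\mu=\eta/3$, the integral bounds the supremum in (11).

For every fixed set $A$ we have $\mathbb E_\sigma\exp(2\mu\sum_{i\in A}(\sigma_i-\mu))\le1$. The expected maximum is thus at most $\min\{n,\log|\mathcal C_u|/(2\mu)\}$. We use (10) where it applies, and the bound $n$ for smaller radii. Then (11) is at most
$$C_\eta R^\alpha\int_0^{C_1^\alpha}\min\{1,b\,t^{-p/\alpha}\}\,dt,\qquad b=\frac{a\log^2(en)}n.$$
This integral is at most $Cb$, $Cb\log(en)$ or $Cb^{\alpha/p}$ for $p<\alpha$, $p=\alpha$ or $p>\alpha$, respectively. $\square$

We use Talagrand's inequality in the following two-sided form [4, 9]. Consider a separable class of centered functions bounded by $M$, with variances at most $\sigma^2$, and let $U$ be the supremum of their empirical means. For an absolute constant $C_0$ and every $t>0$, with probability at least $1-2e^{-t}$,
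$$|U-\mathbb EU|\le\tfrac12\mathbb EU+C_0\big(\sqrt{t\sigma^2/n}+tM/n\big).\tag{12}$$
We apply it first to the linear part. Put
$$W_T(\varepsilon)=\sup_{\Phi(h)\le\varepsilon}\langle S_T,h\rangle,\qquad W(\varepsilon)=\mathbb EW_T(\varepsilon).$$

**Lemma 4.3.** *There is a constant $C_2$, depending only on $\alpha$, such that for all $\ell\ge1$ and all $\varepsilon$ with $m(\varepsilon)\le n\varepsilon$,*
$$\mathbb E\Phi^*(S_T/\ell)\le C_2\,\varepsilon\Big(1+\frac{W(\varepsilon)}{\ell\varepsilon}\Big)^q.$$
*Consequently, for every $M>0$ there is a $K_M$, depending only on $M$ and $\alpha$, with the following property. If $\varepsilon=\Gamma/K_M$ satisfies $m(\varepsilon)\le n\varepsilon$, then $W(\varepsilon)\ge M\varepsilon$.*

*Proof.* If $\Phi(h)=u^\alpha\varepsilon$ with $u\ge1$, then $\Phi(h/u)\le\varepsilon$, so $\langle S_T,h\rangle\le uW_T(\varepsilon)$. Young's inequality gives
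$$\Phi^*(S_T/\ell)\le\frac{W_T(\varepsilon)}\ell+\varepsilon\Big(\frac{W_T(\varepsilon)}{\ell\varepsilon}\Big)^q.$$
Integrating (12), with the bounds of Lemma 4.1, yields $(\mathbb EW_T(\varepsilon)^q)^{1/q}\le C(W(\varepsilon)+\varepsilon)$, where $C$ depends only on $\alpha$. This proves the first claim. The second follows from the case $\ell=1$ and (9). $\square$

*Proof of Theorem 2.1.* We take $K\ge2$ and may assume $\rho_\tau<\infty$. By the definition of $\rho_\tau$,
$$\frac{\tau m(\varepsilon)}n+\theta_n\Big(\frac\varepsilon\lambda\Big)^{\alpha/2}\le\frac{2\varepsilon}K\qquad\text{for all }\varepsilon\ge\rho_\tau.\tag{13}$$

(i) Let $g\in\mathcal G$ be written as in (8), with $\mathbb E_Pg\le\varepsilon$. Then $\Phi(h)\le\varepsilon/c_0$, $\mathbb E_PD_h\le\varepsilon$ and $\|h\|^2\le\varepsilon/\lambda$. With $u=12/c_0$,
$$|\langle S_T,h\rangle|\le u^{-1}\big(\Phi^*(uS_T)+\Phi(h)\big)\le u^{q-1}\Phi^*(S_T)+\varepsilon/12.$$
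By (9) and Lemma 4.2 with $\eta=1/12$,
$$\omega(\varepsilon)\le C\Gamma+\varepsilon/6+C\theta_n(\varepsilon/\lambda)^{\alpha/2}.$$
If $\varepsilon\ge K\Gamma+\rho_\tau$, then by (13) the right side of (3) is at most $\varepsilon/2+C\varepsilon/\sqrt K$. For large $K$ this is at most $\varepsilon$.

(ii) Take $K\ge4K_{140}/c_0$. We may assume $\Gamma/K>\rho_\tau$. Then $\varepsilon=\Gamma/K_{140}$ satisfies (13), and Lemma 4.3 gives $W(\varepsilon)\ge140\varepsilon$. Let
$$U=\sup_{\Phi(h)\le\varepsilon}(\mathbb E_TD_h-\mathbb E_PD_h).$$
Lemma 4.2 with $\eta=1$ gives $\mathbb EU\le13\varepsilon$ for large $K$. We apply (12) with $t=\tau+2$ to $U$ and to $W_T(\varepsilon)$. By Lemma 4.1 and (13), the last term of (12) is at most $\varepsilon$ for large $K$. So with probability at least $1-e^{-\tau}$,
$$U\le21\varepsilon\qquad\text{and}\qquad W_T(\varepsilon)\ge69\varepsilon.$$
On this event,
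$$\min G_T\le12\varepsilon+U-W_T(\varepsilon)<-\tfrac12W_T(\varepsilon).$$
On the other hand, $\Phi(h)\le\varepsilon/4$ implies $\Phi(2h)\le\varepsilon$, and hence
$$G_T(h)\ge-\langle S_T,h\rangle\ge-\tfrac12W_T(\varepsilon).$$
The minimizer of $G_T$ therefore has $\Phi(h)>\varepsilon/4$. Thus $\mathcal E_P(f_{T,\lambda})\ge c_0\varepsilon/4\ge\Gamma/K$.

The last assertion combines (ii), the bound $\varepsilon^*\le K\Gamma+\rho_\tau$ from (i), and [14, Theorem 3.1]. $\square$

*Proof of Theorem 2.2.* As in classical no-free-lunch arguments, we use that the method sees only part of the support of $Q$. Put $C_3=(2/c_0)^{q-1}C_2\,101^q$ and fix an integer $\ell\ge\max\{2,C_3\}$. Take $K\ge K_{100\ell}$. We may assume $\Gamma/K>\rho_1$.

By Lemma 4.3, $W(\varepsilon)\ge100\ell\varepsilon$ at $\varepsilon=\Gamma/K_{100\ell}$. The function $W$ is concave and is $O(\sqrt\varepsilon)$ as $\varepsilon\to\infty$. So we can fix an $\varepsilon\ge\Gamma/K$ with
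$$W(\varepsilon)=100\,\ell\varepsilon.$$

The sample $T$ is obtained by drawing $n$ indices from $\{1,\dots,\ell n\}$. Condition on these indices. After relabelling, the $\ell n$ points form independent blocks $T_1,\dots,T_\ell\sim P^n$, and $\hat h=f_T-f_{P,\lambda}$ depends only on $T_1$. We have
$$G_Q=\frac1\ell\sum_jG_{T_j},\qquad \mathcal E_Q(f_T)=G_Q(\hat h)-\min G_Q.$$
Integrating over $T_2,\dots,T_\ell$ gives
$$\mathbb E\big(G_Q(\hat h)\,\big|\,T_1\big)\ge\tfrac{c_0}2\Phi(\hat h)-\langle S_{T_1}/\ell,\hat h\rangle\ge-(2/c_0)^{q-1}\Phi^*(S_{T_1}/\ell).$$
By Lemma 4.3, $\mathbb EG_Q(\hat h)\ge-C_3\varepsilon\ge-\ell\varepsilon$.

To bound the minimum, let $h_j$ be a measurable maximizer in $W_{T_j}(\varepsilon)$, let $h_j'$ be independent copies, and put $u=\sum_j(h_j-h_j')$. Then $\mathbb E\langle S_Q,u\rangle=W(\varepsilon)$ and $\|u\|\le2\ell\sqrt{\varepsilon/\lambda}$. Lemma 3.3 with $s=0$ gives $\mathbb E\Phi(u)\le4\ell\varepsilon$. Lemma 4.2 with $\eta=1$ at sample size $\ell n$ now yields
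$$\mathbb E\min G_Q\le\mathbb EG_Q(u)\le24\,\mathbb E\Phi(u)+C\theta_n(\varepsilon/\lambda)^{\alpha/2}-100\ell\varepsilon\le-3\ell\varepsilon,$$
where the last step uses (13) with $K$ large. Hence $\mathbb E\,\mathcal E_Q(f_T)\ge2\ell\varepsilon\ge\Gamma/K$. $\square$

## 5. Examples

We begin with Example 2.3, where constants may depend on $b$. The density bound gives $\mathbb E(|\xi|^{\alpha-2}|x)\le C$ and $\mathbb E(\psi(\xi)^2|x)\ge1/C$. By (6), $\Phi(h)\le C\langle h,(\Sigma+\lambda)h\rangle$. Taking $s=0$ in (4) gives $n\Gamma\ge\mathbb E_P\langle\zeta,(\Sigma+\lambda)^{-1}\zeta\rangle/C$. The lower bound follows, since
$$\mathbb E_P\langle\zeta,(\Sigma+\lambda)^{-1}\zeta\rangle\ge\mathbb E_P\,\psi(\xi)^2\langle k_x,(\Sigma+\lambda)^{-1}k_x\rangle-4\lambda\|f_{P,\lambda}\|^2\ge\mathcal D(\lambda)/C-4.$$

For the upper bound, note that $\|\zeta\|\le4b$. If $n\lambda\ge4b$, only vectors with $\|h\|\le1$ matter in $\Phi_s^*(\zeta/n)$. Let $A=\{|s|\le1\}$ and $\Sigma_A=\mathbb E_P\,1_A(x)k_x\otimes k_x\preceq\Sigma$. For such $h$, (6) gives $\Phi_s(h)\ge\langle h,(\Sigma_A+\lambda)h\rangle/C$. Therefore
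$$n\,\mathbb E_P\Phi_s^*(\zeta/n)\le\frac Cn\,\mathbb E_P\langle k_x,(\Sigma_A+\lambda)^{-1}k_x\rangle\le\frac{C\mathcal D(\lambda)}n+\frac{CP_X(A^c)}{n\lambda}.$$
For large $n\lambda$, the last term is at most $\phi(b,1)P_X(A^c)\le\mathbb E_P\phi(\xi,s)$. This proves the upper bound.

In the Sobolev case, $\|f_{P,\lambda}\|$ is at most the norm of the Bayes function, so $\Gamma\asymp n^{\kappa p/2-1}$. Take $\tau=\log n$. Up to logarithms, $\rho_\tau$ is $O(1/n)$ if $p\le\alpha$, and it is $O(1/n+\Gamma^{2\alpha/(p(2-\alpha))})$ if $p>\alpha$. Since $2\alpha>p(2-\alpha)$, we have $\rho_\tau=o(\Gamma)$ in both cases, and Theorem 2.1 gives the stated rate.

The other two examples use the space $H_N$ of functions on $\{1,\dots,N\}$ with $\|h\|^2=N^{2/p-1}\sum_jh_j^2$, where $p<2$. The $i$-th largest mass of a probability measure $\nu$ is at most $1/i$. So the unit ball of $H_N$ is an ellipsoid in $L_2(\nu)$ whose $i$-th semi-axis is at most $N^{1/2-1/p}i^{-1/2}\le i^{-1/p}$. Such ellipsoids have entropy $O(\delta^{-p})$, see [6, Section 1.3]. Hence $H_N$ satisfies (1) with $a=a(p)$.

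For Example 2.4, give each of the $N\le n$ points mass $1/(2n)$. Put the remaining mass on an extra point where all functions vanish, and let $y=0$. Then $f_{T,\lambda}=f_{P,\lambda}=0$ and $\Gamma=0$.

Each of the $N$ points is missed by $T$ with probability at least $1/2$. Let $h$ equal $t>0$ on the missed points and $0$ elsewhere, where $t^{2-\alpha}\le N^{1-2/p}/(6n\lambda)$. The corresponding $g$ satisfies
$$\mathbb E_Pg\le\lambda N^{2/p}t^2+\frac{Nt^\alpha}{2n}\le\frac{2Nt^\alpha}{3n}=:\varepsilon\le1,$$
so it belongs to $\mathcal G$. Thus $3\omega(\varepsilon)\ge3Nt^\alpha/(4n)>\varepsilon$. The choices $N=1$ for $p\le\alpha$ and $N=n$ for $p>\alpha$ give the claim.

It remains to construct Example 2.5. Let
$$d=\lfloor(4\lambda)^{-2p/(4+p)}\rfloor,\qquad\delta=\sqrt{d/n}.$$
For large $n$ we have $n^\beta/4\le d\le n^{2/3}$. The set $X$ consists of a point $0$ and $d$ pairs $(j,+)$, $(j,-)$. The functions in $H$ are
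$$f(0)=2t,\qquad f(j,\pm)=t\pm h_j,\qquad\|f\|^2=4\big(t^2+\|h\|_{H_d}^2\big).$$
Then $\|f\|_\infty\le\|f\|$, and (1) holds with $a=a(p)$ because only one dimension was added to $H_d$.

The point $0$ has mass $\mu$, chosen below, and label $0$. The other points share the remaining mass equally, and their labels are uniform on $\{0,\delta\}$. Zero is a Bayes function, so $f_{P,\lambda}=0$, and
$$\mathcal X(f)=2\mu|t|+\frac{1-\mu}{2d}\sum_j\Delta_j,\qquad\Delta_j=\sum_\pm\operatorname{dist}\big(f(j,\pm),[0,\delta]\big).$$

Let $N_0$ and $N_{j,\pm}$ count the sample points at each site. Let $E_{j,\pm}$ be the number of labels $\delta$ minus the number of labels $0$ at $(j,\pm)$. Put
$$M_j=\max\{E_{j,+},E_{j,-}\},\qquad V=\sum_jM_j-N_0.$$
Replacing one observation changes $V$ by at most $2$, so $\operatorname{Var}V\le n$ by the Efron–Stein inequality. The mean $\mathbb EV$ is continuous in $\mu$, nonnegative at $\mu=0$, and equal to $-n$ at $\mu=1$. We choose $\mu$ so that $\mathbb EV=-11\sqrt n$, that is,
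$$n\mu=\tfrac d2\,\mathbb E|E_{1,+}-E_{1,-}|+11\sqrt n.$$
The difference $E_{1,+}-E_{1,-}$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$, and its variance is $w=n(1-\mu)/d$. Its first absolute moment is at most $\sqrt w$, so $\mu\to0$. Its fourth moment is at most $4w^2$, so by Hölder's inequality the first absolute moment is at least $\sqrt w/2$. Hence $\mu\ge\delta/6$ for large $n$.

We can now check (5). We have $\sum_\pm|f(j,\pm)|\le2|t|+2\Delta_j$, and $u^2\le|u|(\delta+\operatorname{dist}(u,[0,\delta]))$ for all real $u$. Therefore
$$\mathbb E_Pf^2\le2\mu|t|\,\|f\|_\infty+\delta|t|+(2+\|f\|_\infty)\frac{1-\mu}{2d}\sum_j\Delta_j\le(3+\|f\|_\infty)\,\mathcal X(f).$$
Since $L$ is $1$-Lipschitz, (5) follows.

By Chernoff's bound, the following event $\Omega$ has probability $1-o(1)$: we have $22\sqrt n\le N_0\le n/2$, and each of the $4d$ counts of a label at a site $(j,\pm)$ lies between $1/2$ and $3/2$ times its mean. On $\Omega$ we have $E_{j,\pm}\le M_j\le N_{j,\pm}$.

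The summed loss at $(j,\pm)$ is a convex function of $f(j,\pm)$. It has slope $-N_{j,\pm}$ to the left of $0$ and slope $-E_{j,\pm}$ on $[0,\delta]$. On $\Omega$, the number $-M_j$ is thus a subgradient at $0$ for both sites of the pair. Consequently,
$$n\,\mathbb E_T(L\circ f-L\circ0)\ge2N_0|t|-2t\sum_jM_j,\qquad f\in H.\tag{14}$$
By Chebyshev's inequality, $-22\sqrt n\le V\le0$ with probability at least $120/121$. On $\Omega$ this implies $0\le\sum_jM_j\le N_0$, and then (14) gives $f_{T,\lambda}=0$. This proves the first probability bound.

Now suppose that $\Omega$ holds and $V\ge\sqrt n$. Take $t=\delta/2$ and $h_j=\pm\delta/2$, with signs chosen so that $f=\delta$ at a site attaining $M_j$ and $f=0$ at its partner. By the choice of $d$,
$$n\,\mathbb E_T(C_\lambda\circ f-C_\lambda\circ0)\le2n\lambda\delta^2d^{2/p}-\delta V\le-\delta V/2.$$
The right side of (14) is at least $-2|t|V$ for every $f\in H$. So the minimizer has $2|t|\ge\delta/2$, and
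$$\mathcal X(f_{T,\lambda})\ge\frac{\mu\delta}2\ge\frac d{12n}\ge\frac{n^{\beta-1}}{48}.$$

Finally we bound $\Pr(V\ge\sqrt n)$ from below. For an observation at $(j,\sigma_i)$, let $e_i=1$ if its label is $\delta$ and $e_i=-1$ otherwise. Then
$$V=\tfrac12\sum_ie_i+V',\qquad V'=\tfrac12\sum_j\Big|\sum_{i\text{ in pair }j}e_i\sigma_i\Big|-N_0.$$
As before, $V'$ has mean $-11\sqrt n$ and variance at most $n$. Hence the event $\{V'\ge-13\sqrt n,\ N_0\le n/2\}$ has probability at least $3/4-o(1)$.

Condition on which pair, if any, each observation falls in, and on the products $e_i\sigma_i$. This determines $V'$ and $N_0$, while the $e_i$ remain $n-N_0$ independent fair signs. On the event just described, the central limit theorem shows that $\frac12\sum_ie_i\ge14\sqrt n$ has conditional probability at least an absolute positive constant for large $n$. Since $\Pr(\Omega)\to1$, the second probability bound follows.
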